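\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_*}

\begin{document}
\title{\bf Approximate equilibria in interval-valued games: Existence theorems and a sharp Ekeland principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent{\bf Abstract}.
We prove an Ekeland-type principle for noncooperative games whose losses are nonconvex, nonsmooth and known only to lie in intervals. Suppose that each player chooses from a compact convex set in an $n$-dimensional normed space and that the intervals have half-length at most $w$. If $2\varepsilon\delta>(n+1)w$, then there is one pure profile at which, for every continuous selection of the losses, every player is within $\delta$ of an $\varepsilon$-critical point of his own loss. The constant is optimal for the $\ell_1$ norm, and linear growth in $n$ is necessary for every $\ell_p$ norm, although the constant for a single decision maker does not depend on $n$. For $w=0$ we obtain existence in every continuous game on such sets for all $\varepsilon,\delta>0$, and we show that neither tolerance can be zero. Finally, we treat nonconvex constraints and prove the solvability of the approximate KKT system of a multiobjective interval-valued game.

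\noindent\hrulefill

\section{Introduction}\label{sec1}

A game with nonconvex losses may have no pure Nash equilibrium, or even a good approximate one. It is therefore common to look for a profile at which every player satisfies a first-order condition. Ekeland \cite{Ek2} studied such profiles on compact manifolds. Nonsmooth losses and nonconvex constraints have been considered in \cite{CP,KKP,Kr,PS}.

When the data are imprecise, the losses may be modelled by interval-valued functions \cite{IT}. Zhang and Huang \cite{ZH} gave an interval version of Ekeland's variational principle \cite{Ek1} (for short, EVP). Zhang, Liu and Huang \cite{ZLH} proved existence theorems for approximate solutions of multiobjective interval-valued optimization problems. For games, they derived an approximate KKT system \cite[Theorem 5.1]{ZLH}. In the case of a single real-valued loss $f_i$, it asks for a profile $x$ and points $y_i$ such that
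\begin{equation}\label{eq1.1}
\|y_i-x_i\|\le\delta,\qquad 0\in\partial^0 f_i(\cdot,x_{-i})(y_i)+N(y_i)+\varepsilon\B\qquad\text{for every player } i.
\end{equation}
Here $\partial^0$ is Clarke's generalized gradient, $N$ is the normal cone given by the constraints, and $\B$ is the dual unit ball. For one player, this is the form of the conclusion of EVP, and it is close to the modified $\epsilon$-KKT condition of \cite{DDTA}. In \cite{ZLH} the system is a necessary condition at an approximate Nash equilibrium. Since such an equilibrium need not exist, it remains to decide whether \eqref{eq1.1} has a solution.

The usual fixed point argument does not decide this. It requires the partial generalized gradients to have closed graphs with respect to the whole profile, and this can fail for piecewise linear losses. Koren and Taitler \cite{KT} recently considered Goldstein's condition \cite{Go}, which allows convex combinations of gradients taken throughout a $\delta$-ball. For two-player Lipschitz games they proved existence when the rival's strategy may also be perturbed. With the rival fixed, they proved it under the closed graph assumption. Convex combinations can also be obtained by smoothing each loss in its own variable (cf.\ \cite[Lemma 2.2]{Xi}). However, a small convex combination does not give a small generalized gradient at any nearby point \cite{KS}, and \eqref{eq1.1} requires one. We are not aware of an existence theorem for \eqref{eq1.1} that covers all Lipschitz games on compact convex sets.

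Interval data raise a stronger question. The true losses are an unknown selection from the intervals, so one would like a profile that works for \emph{all} selections. Exact first-order equilibria can be destroyed by arbitrarily small uniform perturbations \cite{LMBB}. For a single decision maker, EVP gives an approximate answer. If the intervals have half-length at most $w$, a minimizer of the center minimizes every selection up to $2w$. It is therefore within $\delta$ of an $\varepsilon$-critical point of every continuous selection as soon as $\varepsilon\delta\ge2w$, in any dimension. In a game there is no function to minimize.

This paper answers both questions. Its contributions are the following.
\begin{itemize}
\item[(i)] On compact convex strategy sets of dimension $n$, a profile that works for all selections exists whenever $2\varepsilon\delta>(n+1)w$. The bound does not depend on the number of players or on any Lipschitz constant. For compact neighbourhood retracts with nonzero Euler characteristic, $\varepsilon\delta>(n+1)w$ suffices (Theorem \ref{th3.1}).
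\item[(ii)] The threshold is sharp. For the $\ell_1$ norm, existence can fail whenever $2\varepsilon\delta<(n+1)w$. For every $\ell_p$ norm, including the Euclidean one, it can fail whenever $32\varepsilon\delta<\lfloor n/2\rfloor w$. Two players suffice (Theorem \ref{th4.1}).
\item[(iii)] For Lipschitz games on compact convex sets, \eqref{eq1.1} is always solvable if $\varepsilon>0$ and $\delta>0$. It can be unsolvable if either number is zero (Corollary \ref{co3.1} and Theorem \ref{th4.2}).
\item[(iv)] The multiobjective system of \cite{ZLH} is solvable with any prescribed weights on the objectives. We also determine how much error in the function values is compatible with identifying a solution (Section \ref{sec5}).
\end{itemize}

The existence proof uses descent deformations instead of gradients. If no suitable profile exists, a fixed point argument produces a closed path for one player, made of at most $n+1$ arcs, along each of which some selection decreases at rate $\varepsilon$. Each change of selection restores at most about $2w$, so the path cannot be long.

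Section \ref{sec2} collects definitions and two lemmas. Section \ref{sec3} proves the existence theorem, and Section \ref{sec4} proves its sharpness. Section \ref{sec5} contains the applications, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

Let $\mathcal I$ be the set of compact intervals. For $F=[\underline F,\overline F]$ with values in $\mathcal I$, the center is $F^c=(\underline F+\overline F)/2$ and the width is $F^w=(\overline F-\underline F)/2$. We call $F$ \emph{upper semicontinuous} (usc) if $\overline F$ and $-\underline F$ are upper semicontinuous. Every continuous $F$ is usc.

Each space $\R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and closed dual unit ball $\B$. For $S\subset\R^n$, put $B_S(x,\delta)=\{y\in S:\|y-x\|\le\delta\}$. The Clarke directional derivative of a locally Lipschitz function $f$ is $f^0(y;v)=\max\{\langle\xi,v\rangle:\xi\in\partial^0f(y)\}$; see \cite{Cl}.

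\begin{definition}(\cite{DM,Ka})\label{de2.1}
Let $f:S\to\R$ be continuous. The \emph{weak slope} $|df|(y)$ at $y\in S$ is the supremum of the numbers $\sigma\ge0$ for which there are $r>0$ and a continuous map $H:B_S(y,r)\times[0,r]\to S$ with
$$\|H(z,t)-z\|\le t,\qquad f(H(z,t))\le f(z)-\sigma t .$$
We call $x\in S$ an \emph{$(\varepsilon,\delta)$-critical point} of $f$ if $|df|(y)\le\varepsilon$ for some $y\in B_S(x,\delta)$.
\end{definition}

To pass to multipliers, consider a nonempty compact set
\begin{equation}\label{eq2.1}
S=\{y\in C: g_j(y)\le0,\ j\in J\},
\end{equation}
where $C$ is closed and convex, $J$ is finite and possibly empty, and each $g_j:\R^n\to\R$ is locally Lipschitz. Let $N_C$ be the normal cone of $C$ and let $I(y)=\{j:g_j(y)=0\}$. Put
$$E(y)=\operatorname{co}\bigcup_{j\in I(y)}\partial^0g_j(y),\qquad N(y)=N_C(y)+\sum_{j\in I(y)}\R_+\partial^0g_j(y).$$

\begin{definition}\label{de2.2}
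The \emph{basic constraint qualification} (BCQ) holds if $0\notin E(y)+N_C(y)$ for all $y\in S$ with $I(y)\ne\emptyset$. For a locally Lipschitz $f:\R^n\to\R$, we call $x\in S$ an \emph{$(\varepsilon,\delta)$-KKT point} of $f$ if
$0\in\partial^0f(y)+N(y)+\varepsilon\B$ for some $y\in B_S(x,\delta)$.
\end{definition}

A compact convex set is covered by taking $J=\emptyset$. The next lemma is of a standard type (cf.\ \cite{DM}), and we prove it in the form needed here.

\begin{lemma}\label{le2.1}
Let $S$ be given by \eqref{eq2.1} and satisfy BCQ. Then
\begin{itemize}
\item[(a)] $S$ is a retract of a neighbourhood in $\R^n$;
\item[(b)] if $f:\R^n\to\R$ is locally Lipschitz, every $(\varepsilon,\delta)$-critical point of $f|_S$ is an $(\varepsilon,\delta)$-KKT point of $f$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $y\in S$ and let $T=\operatorname{cl}\R_+(C-y)$ be the polar of $N_C(y)$. By BCQ and separation, there is $v_0\in T$ with $g_j^0(y;v_0)<0$ for all $j\in I(y)$. Call $c\in C$ \emph{admissible} if $g_j^0(y;c-y)<0$ for all $j\in I(y)$. Such points exist, by approximation of $v_0$. For an admissible $c$, the upper semicontinuity of $g_j^0$ and the mean value theorem \cite{Cl} give $r\in(0,1)$ such that
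\begin{equation}\label{eq2.2}
g_j(z+t(c-z))<0\qquad\forall j\in J,\ z\in B_S(y,r),\ 0<t\le r .
\end{equation}
These points lie in $C$, and hence in $S$.

(a) Let $U$ be a relatively open neighbourhood of $y$ in $S$. Choose $t\in(0,r]$ so that the segment from $y$ to $y'=y+t(c-y)$ lies in $U$. By \eqref{eq2.2}, some open ball $B$ about $y'$ satisfies $B\cap C\subset U$. The segments in \eqref{eq2.2} move a small neighbourhood of $y$ in $S$, within $U$, into the convex set $B\cap C$. So that neighbourhood is contractible in $U$. A compact subset of $\R^n$ with this property at every point is a neighbourhood retract \cite[Theorem A.7]{Ha}.

(b) The convex cone $N(y)$ is closed. Indeed, if $t_k\zeta_k+\nu_k$ converges, with $t_k\ge0$, $\zeta_k\in E(y)$ and $\nu_k\in N_C(y)$, then BCQ forces $\{t_k\}$ to be bounded. Suppose that $0\notin\partial^0f(y)+N(y)+\varepsilon\B$. Separation gives $v\in T$ with
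$$f^0(y;v)<-\varepsilon\|v\|,\qquad g_j^0(y;v)\le0\quad\forall j\in I(y).$$
Add a small positive multiple of $v_0$ to $v$ and approximate the result by an element of $\R_+(C-y)$. This gives an admissible $c\ne y$ and $\sigma>\varepsilon$ with $f^0(y;c-y)<-\sigma\|c-y\|$. By \eqref{eq2.2} and the mean value theorem, the map $H(z,t)=z+t(c-z)/\|c-z\|$ shows that $|d(f|_S)|(y)\ge\sigma>\varepsilon$.
\end{proof}

The following is a variant of the deformation theorem of Corvellec, Degiovanni and Marzocchi \cite{CDM}, obtained by their method of composing local deformations.

\begin{lemma}\label{le2.2}
Let $f:S\to\R$ be continuous, let $A\subset S$ be compact with $|df|>\varepsilon$ on $A$, and let $\gamma>0$. There is a continuous $\eta:S\times[0,\infty)\to S$ such that
\begin{itemize}
\item[(a)] $\|\eta(y,t)-y\|\le t$ and $\|\eta(y,t)-\eta(y,s)\|\le|t-s|+\gamma$;
\item[(b)] $f(\eta(y,t))\le f(y)-\varepsilon t$ whenever $\eta(y,[0,t])\subset A$.
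\end{itemize}
\end{lemma}
\begin{proof}
Choose maps $H_j:B_S(a_j,r_j)\times[0,r_j]\to S$, $1\le j\le q$, as in Definition \ref{de2.1} with $\sigma=\varepsilon$, such that the balls $B_S(a_j,r_j/4)$ cover $A$. Choose continuous functions $\theta_j\ge0$ vanishing outside $B_S(a_j,r_j/2)$, with $\sum_j\theta_j\le1$ on $S$ and $\sum_j\theta_j=1$ on $A$. Let $\tau=\frac12\min\{\gamma,r_1,\dots,r_q\}$.

For $y\in S$ and $t\in[0,\tau]$, put $y_0=y$. Let $y_j=H_j(y_{j-1},\theta_j(y)t)$ if $\theta_j(y)>0$, and $y_j=y_{j-1}$ otherwise. Since $\|y_j-y_{j-1}\|\le\theta_j(y)t$, these points are well defined and depend continuously on $(y,t)$. The map $H(y,t)=y_q$ satisfies $\|H(y,t)-y\|\le t$ on $S$, and $f(H(y,t))\le f(y)-\varepsilon t$ for $y\in A$.

Define $\eta(y,0)=y$ and $\eta(y,k\tau+t)=H(\eta(y,k\tau),t)$ for $k=0,1,\dots$ and $t\in[0,\tau]$. Then (b) holds, and $\|\eta(y,t)-\eta(y,k\tau)\|\le t-k\tau$ for $t\ge k\tau$. The case $k=0$ is the first inequality in (a). For $s\le t$, taking $k=\lfloor s/\tau\rfloor$ gives
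$\|\eta(y,t)-\eta(y,s)\|\le(t-k\tau)+(s-k\tau)\le t-s+\gamma$.
\end{proof}

We consider an interval-valued game $G=(\Lambda,\{S^i\},\{F^i\})$. The set of players is $\Lambda=\{1,\dots,l\}$. Player $i$ has a nonempty compact strategy set $S^i\subset\R^{n_i}$, with $n_i\ge1$, and a loss $F^i:\widehat S\to\mathcal I$, where $\widehat S=\prod_iS^i$. On $\widehat S$ we use the distance $d(x,x')=\max_i\|x_i-x_i'\|$. A \emph{selection for player $i$ at $x$} is a continuous function $f:S^i\to\R$ with $f(y)\in F^i(y,x_{-i})$ for all $y\in S^i$.

\begin{definition}\label{de2.3}
Let $\varepsilon=(\varepsilon_i)$ and $\delta=(\delta_i)$ have nonnegative entries. A profile $x\in\widehat S$ is
\begin{itemize}
\item[(i)] a \emph{robust $(\varepsilon,\delta)$-equilibrium} if, for every $i$, the point $x_i$ is an $(\varepsilon_i,\delta_i)$-critical point of every selection for player $i$ at $x$;
\item[(ii)] a \emph{robust $(\varepsilon,\delta)$-KKT equilibrium}, for strategy sets of the form \eqref{eq2.1}, if for every $i$ the point $x_i$ is an $(\varepsilon_i,\delta_i)$-KKT point of every locally Lipschitz function on $\R^{n_i}$ that restricts to such a selection.
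\end{itemize}
For real-valued losses we omit the word ``robust''. Scalar tolerances apply to all players.
\end{definition}

\begin{remark}\label{re2.1}
Under BCQ, (i) implies (ii) by Lemma \ref{le2.1}. We prove existence for (i) and give counterexamples to (ii). In both notions, the nearby point may depend on the selection, but the profile $x$ may not.
\end{remark}

\section{Existence theorems}\label{sec3}

In this section each $S^i$ is a compact neighbourhood retract whose Euler characteristic $\chi(S^i)$ is nonzero. This includes convex sets, for which $\chi=1$.

Let $P_i$ be the union of the cubes of a fine grid that meet $S^i$. Then $S^i\subset\operatorname{int}P_i$, and there is a retraction $r_i:P_i\to S^i$. Put
$$P=\prod_iP_i,\qquad r=\prod_ir_i:P\to\widehat S,\qquad D_i=\{z\in P:z_i\in\partial P_i\}.$$
All triangulations of $P$ are taken so that each $D_i$ is a subcomplex.

We first prove a fixed point statement that involves only $n_i+1$ vertices, whatever the dimension of $P$. Its last step is the cup product argument behind the Lebesgue and Hex theorems; see \cite{Kar}.

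\begin{proposition}\label{p3.1}
Triangulate $P$ and give each vertex $a$ a colour $\iota(a)\in\Lambda$. Let $K_i$ be the union of the simplices that have at most $n_i+1$ vertices, all of colour $i$. For each $i$, let
$(b_i,h_i):P\times S^i\to S^i\times S^i$ be continuous and homotopic to $(z,y)\mapsto(y,y)$. Then there are $i\in\Lambda$, $z\in K_i$ and $y\in S^i$ such that
$$b_i(z,y)=z_i,\qquad h_i(z,y)=y .$$
\end{proposition}
\begin{proof}
Suppose not. We use rational coefficients. Let $[P_i]\in H_{n_i}(P_i,\partial P_i)$ be the sum of the positively oriented cubes, and let $e_i$ be the standard generator of $H^{2n_i}(\R^{2n_i},\R^{2n_i}\setminus\{0\})$. Define
$$V_i(z,y)=\bigl(z_i-b_i(z,r_i(y)),\ y-h_i(z,r_i(y))\bigr),\qquad(z,y)\in P\times P_i .$$
At a zero of $V_i$, both $z_i$ and $y$ lie in $S^i$. Hence $V_i$ has no zero on $D_i\times P_i$ or on $P\times\partial P_i$. By assumption it has none on $K_i\times P_i$. The slant product \cite[Chapter VII]{Do} therefore gives a class
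$$\omega_i=V_i^*e_i/[P_i]\in H^{n_i}(P,D_i\cup K_i).$$
Let $\overline\omega_i$ be its image in $H^{n_i}(P,D_i)$. We compute $\overline\omega_1\smile\cdots\smile\overline\omega_l$ in two ways.

Throughout the homotopy of $(b_i,h_i)$, no zero appears on $D_i\times P_i$ or on $P\times\partial P_i$. So, as a map on $(P,D_i)\times(P_i,\partial P_i)$, the map $V_i$ is homotopic to $(z,y)\mapsto W_i(z_i,y)$, where
$$W_i(x,y)=(x-r_i(y),\,y-r_i(y)),\qquad (x,y)\in P_i\times P_i .$$
By naturality, $\overline\omega_i$ is the pullback of $\alpha_i=W_i^*e_i/[P_i]\in H^{n_i}(P_i,\partial P_i)$ under $z\mapsto z_i$. Moreover,
$$\langle\alpha_i,[P_i]\rangle=\pm\deg\bigl(W_i,\operatorname{int}(P_i\times P_i),0\bigr).$$
This degree is the fixed point index of $(x,y)\mapsto(r_i(y),r_i(y))$, which retracts $P_i\times P_i$ onto a copy of $S^i$ in its interior. By the Lefschetz--Hopf theorem \cite[Chapter VII]{Do}, the index equals the Lefschetz number of this retraction, namely $\chi(S^i)$. Consequently
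\begin{equation}\label{eq3.1}
\overline\omega_1\smile\cdots\smile\overline\omega_l=\alpha_1\times\cdots\times\alpha_l\ne0\quad\text{in }H^{n_1+\cdots+n_l}\Bigl(P,\bigcup_iD_i\Bigr),
\end{equation}
because this class takes the value $\pm\prod_i\chi(S^i)$ on $[P_1]\times\cdots\times[P_l]$.

On the other hand, $\overline\omega_i$ is represented by a simplicial cocycle $\sigma_i$ that vanishes on $D_i\cup K_i$. Order all vertices so that their colours are nondecreasing, and put $N_0=0$ and $N_i=n_1+\cdots+n_i$. By the Alexander--Whitney formula, the product in \eqref{eq3.1} is represented by the cochain
$$[a_0,\dots,a_{N_l}]\longmapsto\prod_{i=1}^l\sigma_i\bigl([a_{N_{i-1}},\dots,a_{N_i}]\bigr).$$
For a given ordered simplex, let $i$ be the least index with $\iota(a_{N_i})\le i$. It exists because $\iota(a_{N_l})\le l$. By minimality, or trivially if $i=1$, we have $\iota(a_{N_{i-1}})\ge i$. Thus all $n_i+1$ vertices of the $i$th face have colour $i$, and the $i$th factor vanishes. The cochain is zero, which contradicts \eqref{eq3.1}.
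\end{proof}

We can now prove the main result.

\begin{theorem}\label{th3.1}
For each $i\in\Lambda$, let $S^i\subset\R^{n_i}$ be a compact neighbourhood retract with $\chi(S^i)\ne0$, and let $F^i$ be usc with width at most $w_i$. Let $\varepsilon_i,\delta_i>0$, and suppose that each player satisfies one of the conditions
\begin{itemize}
\item[(a)] $S^i$ is convex and $2\varepsilon_i\delta_i>(n_i+1)w_i$;
\item[(b)] $\varepsilon_i\delta_i>(n_i+1)w_i$.
\end{itemize}
Then $G$ has a robust $(\varepsilon,\delta)$-equilibrium.
\end{theorem}
\begin{proof}
Put $\kappa_i=4$ if (a) holds, and $\kappa_i=2$ otherwise. Then $\kappa_i\varepsilon_i\delta_i>2(n_i+1)w_i$. Choose $\gamma>0$ so small that the numbers $T_i=\kappa_i(\delta_i-2\gamma)$ satisfy
\begin{equation}\label{eq3.2}
\varepsilon_iT_i>(n_i+1)(2w_i+\gamma),\qquad\forall i\in\Lambda .
\end{equation}
The function $(x,x')\mapsto\overline F^i(x)-\underline F^i(x')$ is upper semicontinuous, and it is at most $2w_i$ on the diagonal. By compactness, there is $\rho\in(0,\gamma]$ such that, for all $i$,
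\begin{equation}\label{eq3.3}
\overline F^i(x)-\underline F^i(x')\le2w_i+\gamma\qquad\text{whenever }d(x,x')\le\rho .
\end{equation}
Triangulate $P$ so finely that $r$ maps every simplex onto a set of diameter at most $\rho$. Let $\beta_a(z)$ be the barycentric coordinate of $z$ at the vertex $a$.

Assume that $G$ has no robust $(\varepsilon,\delta)$-equilibrium. For every vertex $a$, there are then a player $i=\iota(a)$ and a selection $f_a$ for this player at $r(a)$ such that
$$|df_a|>\varepsilon_i\quad\text{on}\quad A_a:=B_{S^i}(r_i(a_i),\delta_i).$$
Let $\eta_a$ be given by Lemma \ref{le2.2} for $f_a$, $A_a$, $\varepsilon_i$ and $\gamma$.

\emph{Step 1: paths.} Fix an order on the vertices. For $z\in P$ and $y\in S^i$, start at $y$ and follow the deformations $\eta_a$ of colour $i$ in this order, each for time $t_a=T_i\beta_a(z)$. The total time is at most $T_i$, and afterwards the path stays at rest. Let $\Gamma_i(z,y,s)$ be its position at time $s$. Explicitly, it is obtained from $y$ by applying in order the maps
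$$\eta_a\Bigl(\,\cdot\,,\ \min\Bigl\{t_a,\Bigl(s-\sum_{a'<a,\ \iota(a')=i}t_{a'}\Bigr)^+\Bigr\}\Bigr),\qquad\iota(a)=i .$$
Hence $\Gamma_i$ is jointly continuous and $\Gamma_i(z,y,0)=y$. For $s\le s'$, apply the second inequality of Lemma \ref{le2.2}(a) to the arc containing time $s$, and the first inequality to each later arc. This gives
\begin{equation}\label{eq3.4}
\|\Gamma_i(z,y,s')-\Gamma_i(z,y,s)\|\le s'-s+\gamma .
\end{equation}
Define
$$h_i(z,y)=\Gamma_i(z,y,T_i),\qquad
b_i(z,y)=\begin{cases}\frac12\bigl(y+\Gamma_i(z,y,T_i/2)\bigr)&\text{if }\kappa_i=4,\\ y&\text{if }\kappa_i=2.\end{cases}$$
Both maps take values in $S^i$. Shrinking the time argument to zero gives a homotopy from $(b_i,h_i)$ to $(z,y)\mapsto(y,y)$. So Proposition \ref{p3.1} provides $i$, $z\in K_i$ and $y\in S^i$ with $b_i(z,y)=z_i$ and $h_i(z,y)=y$.

Write $T=T_i$ and $\Gamma(s)=\Gamma_i(z,y,s)$. Then $\Gamma(0)=\Gamma(T)=y$. Let $a^1<\cdots<a^q$ be the vertices with $\beta_a(z)>0$. Since $z\in K_i$, they all have colour $i$, we have $q\le n_i+1$, and their times $t_1,\dots,t_q$ add up to $T$.

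\emph{Step 2: the closed path lies in every $A_{a^k}$.} If $\kappa_i=2$, then $z_i=y$, and \eqref{eq3.4} gives
$$\|\Gamma(s)-z_i\|\le\min\{s,T-s\}+\gamma\le T/2+\gamma .$$
If $\kappa_i=4$ and $s\le T/2$, then
$$\|\Gamma(s)-z_i\|\le\tfrac12\|\Gamma(s)-\Gamma(0)\|+\tfrac12\|\Gamma(s)-\Gamma(T/2)\|\le T/4+\gamma .$$
For $s\ge T/2$ the same bound follows with $\Gamma(T)$ in place of $\Gamma(0)$. In all cases $\|\Gamma(s)-z_i\|\le\delta_i-\gamma$. Since $z_i\in S^i$, we have $r_i(z_i)=z_i$, and so $\|z_i-r_i(a^k_i)\|\le\rho\le\gamma$. Thus $\Gamma([0,T])\subset A_{a^k}$ for every $k$.

\emph{Step 3: the total descent.} Put $f_k=f_{a^k}$, $f_{q+1}=f_1$ and $y_k=\Gamma(t_1+\cdots+t_k)$, so that $y_0=y_q=y$. By Step 2 and Lemma \ref{le2.2}(b),
$$\varepsilon_it_k\le f_k(y_{k-1})-f_k(y_k).$$
The functions $f_k$ are selections at profiles whose mutual distances are at most $\rho$. Hence \eqref{eq3.3} gives $f_{k+1}-f_k\le2w_i+\gamma$ on $S^i$. Summing and using $y_0=y_q$, we obtain
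$$\varepsilon_iT\le\sum_{k=1}^q\bigl(f_k(y_{k-1})-f_k(y_k)\bigr)=\sum_{k=1}^q\bigl(f_{k+1}(y_k)-f_k(y_k)\bigr)\le(n_i+1)(2w_i+\gamma).$$
This contradicts \eqref{eq3.2}.
\end{proof}

Taking $w_i=0$ and using Lemma \ref{le2.1} gives the following.

\begin{corollary}\label{co3.1}
Every game with continuous real-valued losses, on compact neighbourhood retracts with nonzero Euler characteristic, has an $(\varepsilon,\delta)$-equilibrium for all $\varepsilon,\delta>0$. If the strategy sets have the form \eqref{eq2.1} and satisfy BCQ, and each loss is locally Lipschitz in its own variable, then this profile solves \eqref{eq1.1}.
\end{corollary}

\begin{remark}
The condition on $\chi$ is already familiar for smooth games \cite{Ek2}. Neither it nor compactness can be omitted. Take the losses $\sin(x_1-x_2)$ and $\cos(x_1-x_2)$ on two circles, with $x_1,x_2$ the angles, or on two lines. The two partial derivatives are never small together.
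\end{remark}

\section{Sharpness of the existence conditions}\label{sec4}

Our main examples have two players, the second of whom copies the first. This reduces nonexistence to a local property of a family of functions. We write $|\cdot|$ for the Euclidean norm, and both players use the same norm $\|\cdot\|$ on $\R^n$.

\begin{lemma}\label{le4.1}
Let $Q=[-\rho,\rho]^n$, $\varepsilon,w\ge0$ and $0\le\delta<\delta'$. Let $\Phi:\R^n\times\R^n\to\R$ be locally Lipschitz. Suppose that for each $q\in Q$ there is a locally Lipschitz function $f$ with $|f-\Phi(\cdot,q)|\le w$ and
\begin{equation}\label{eq4.1}
\|\xi\|_*>\varepsilon\qquad\text{for all }y\in Q\text{ with }\|y-q\|<\delta'\text{ and all }\xi\in\partial^0f(y)+N_Q(y).
\end{equation}
Then, for large $M$, the game with
$$S^1=Q,\quad S^2=MQ,\quad F^1(x,v)=\Phi(x,v/M)+[-w,w],\quad F^2(x,v)=\{\tfrac12|v-Mx|^2\}$$
has no robust $(\varepsilon,\delta)$-KKT equilibrium.
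\end{lemma}
\begin{proof}
Suppose that $(x,v)$ is one. The condition for player 2 gives $v'\in B_{MQ}(v,\delta)$ and $\nu\in N_{MQ}(v')$ such that $\zeta=v'-Mx+\nu$ satisfies $\|\zeta\|_*\le\varepsilon$. Since $Mx\in MQ$, we have $\langle\nu,v'-Mx\rangle\ge0$, and hence $|v'-Mx|\le|\zeta|$. Thus $\|v-Mx\|$ is bounded by a constant independent of $M$. For large $M$, the point $q=v/M$ satisfies $\|x-q\|<\delta'-\delta$. By \eqref{eq4.1}, $x$ is not an $(\varepsilon,\delta)$-KKT point of the corresponding selection $f$.
\end{proof}

For general $\ell_p$ norms we need a family of functions on the plane. Fix $R\ge1$. For $(s,c)\in\R^2$, let $\bar s$ be the point of $[0,1]$ nearest to $s$, and let $\bar c$ be the point of $[-2,2]$ nearest to $c$. Define
\begin{align*}
\theta_{s,c}(a,b)&=\bar s\,(3+\sin b)\tanh\frac{R(a+\bar c)}{\bar s}\qquad(\text{with }\theta_{s,c}=0\text{ if }s\le0),\\
\varphi_{s,c}(a,b)&=\theta_{s,c}(a,b)+(s-\bar s-R)a+(c-\bar c)b .
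\end{align*}

\begin{lemma}\label{le4.2}
The function $\varphi_{s,c}(a,b)$ is locally Lipschitz in $(s,c,a,b)$ and smooth in $(a,b)$, and $|\theta_{s,c}|\le4$. Moreover,
\begin{itemize}
\item[(a)] the gradients of $\varphi_{s,c}$ and of $\varphi_{s,c}-\theta_{s,c}$ differ from $(s,c)$ by at most $3R$ in each coordinate;
\item[(b)] if $s\le1$, then $\partial_a(\varphi_{s,c}-\theta_{s,c})\le-R$;
\item[(c)] if $s>0$ and $|a|,|b|\le1$, then $\|\nabla\varphi_{s,c}(a,b)\|_\infty\ge\bar s/4$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $(s,u)\mapsto s\tanh(u/s)$ has bounded partial derivatives for $s>0$ and tends to $0$ as $s\downarrow0$. This gives the Lipschitz property. For $s>0$, put $t=\tanh(R(a+\bar c)/\bar s)$. Then
$$\partial_a\varphi_{s,c}=R(3+\sin b)(1-t^2)-R+s-\bar s,\qquad\partial_b\varphi_{s,c}=\bar s\,t\cos b+c-\bar c .$$
The gradient of $\varphi_{s,c}-\theta_{s,c}$ is $(s-\bar s-R,\,c-\bar c)$. Parts (a) and (b) follow.

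For (c), note that $s-\bar s\ge0$. If $|t|\le1/2$, then $\partial_a\varphi_{s,c}\ge R/2$. Suppose that $|t|>1/2$. Since $|a|\le1$, the number $c-\bar c$ is zero or has the sign of $t$. As $\cos b>1/2$, we get $|\partial_b\varphi_{s,c}|\ge\bar s/4$.
\end{proof}

\begin{theorem}\label{th4.1}
Let $\varepsilon,\delta,w>0$, and give $\R^n$ the $\ell_p$ norm. Assume that either
\begin{itemize}
\item[(a)] $p=1$ and $2\varepsilon\delta<(n+1)w$, or
\item[(b)] $1\le p\le\infty$ and $32\varepsilon\delta<\lfloor n/2\rfloor w$.
\end{itemize}
Then there is a two-player game on cubes in $\R^n$, with Lipschitz interval-valued losses of width at most $w$, that has no robust $(\varepsilon,\delta)$-KKT equilibrium.
\end{theorem}
\begin{proof}
In each case we verify the hypothesis of Lemma \ref{le4.1}.

(a) Choose $\delta'>\delta$ with $(n+1)w/\delta'>2\varepsilon$. Put $\rho=\varepsilon+\delta'$ and $\psi(t)=\max\{-1,\min\{1,t\}\}$, and define
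$$\Phi(y,q)=\sum_{j=1}^n\Bigl(q_jy_j-w\,\psi\bigl(n(y_j-q_j)/\delta'\bigr)\Bigr).$$
Fix $q\in Q$. Below, $y$ and $\xi$ are as in \eqref{eq4.1}.

Suppose first that $q_j>\varepsilon$ for some $j$. Let $f(y)=\Phi(y,q)+w\psi(n(y_j-q_j)/\delta')$. Every element of $\partial^0f(y)$ has $j$th coordinate $q_j$. Since $y_j>q_j-\delta'>-\rho$, every element of $N_Q(y)$ has a nonnegative $j$th coordinate. Hence $\xi_j>\varepsilon$.

Suppose next that $q_j\le\varepsilon$ for all $j$. Let
$$f(y)=\Phi(y,q)-w\,\psi\Bigl(\sum_{j=1}^n(y_j-q_j)/\delta'\Bigr).$$
Because $\|y-q\|_1<\delta'$, the last term is affine near $y$, and some $j$ satisfies $|y_j-q_j|<\delta'/n$. For this $j$, every element of $\partial^0f(y)$ has $j$th coordinate
$$q_j-\frac{nw}{\delta'}-\frac w{\delta'}<-\varepsilon .$$
Since $y_j<\varepsilon+\delta'/n\le\rho$, every element of $N_Q(y)$ has a nonpositive $j$th coordinate. Hence $\xi_j<-\varepsilon$. In both cases $\|\xi\|_\infty>\varepsilon$, which is \eqref{eq4.1}.

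(b) Let $k=\lfloor n/2\rfloor$, and let $p'$ be the conjugate exponent. Multiplying the losses by $A>0$ and dilating the strategy sets by $B>0$ changes $(\varepsilon,\delta,w)$ into $(A\varepsilon/B,B\delta,Aw)$. Since $\varepsilon\delta/w<k/32$, we may assume that
$$w=4,\qquad\delta<\delta':=(k/2)^{1/p},\qquad\varepsilon<\tfrac14(k/2)^{1/p'} .$$
Take $R=1+\varepsilon$ and $\rho=4R+\delta'$. Write $y^j=(y_{2j-1},y_{2j})$ for the $j$th block of $y$, and define
$$\Phi(y,q)=\sum_{j=1}^k\varphi_{q^j}(y^j-q^j).$$
Fix $q\in Q$. If $q_{2j-1}\le1$ for some $j$, choose one such $j$ and let $f(y)=\Phi(y,q)-\theta_{q^j}(y^j-q^j)$. Otherwise let $f=\Phi(\cdot,q)$. Then $|f-\Phi(\cdot,q)|\le4$. Let $y$ and $\xi$ be as in \eqref{eq4.1}.

If $y_r=\rho$ for some $r\le2k$, then $q_r>4R$, and Lemma \ref{le4.2}(a) gives $\xi_r\ge q_r-3R>R>\varepsilon$. The case $y_r=-\rho$ is symmetric. So we may assume that $\xi_r=\partial_rf(y)$ for all $r\le2k$.

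If a term $\theta_{q^j}$ was removed, Lemma \ref{le4.2}(b) gives $\xi_{2j-1}\le-R<-\varepsilon$. Otherwise $q_{2j-1}>1$ for every $j$. Since $\|y-q\|_p<(k/2)^{1/p}$, more than $k/2$ blocks satisfy $\|y^j-q^j\|_\infty\le1$. By Lemma \ref{le4.2}(c), each of these blocks contains a coordinate of $\xi$ with modulus at least $1/4$. Therefore $\|\xi\|_{p'}\ge\frac14(k/2)^{1/p'}>\varepsilon$.
\end{proof}

The next result shows that both tolerances are needed even for precise data.

\begin{theorem}\label{th4.2}
\begin{itemize}
\item[(a)] For every $\delta>0$ there is a two-player game on squares in the Euclidean plane, with Lipschitz losses that are smooth in their own variables, that has no $(0,\delta)$-KKT equilibrium.
\item[(b)] For every $\varepsilon>0$ there is a two-player game on $[-1,1]\times[-1,1]$, with continuous piecewise linear losses, that has no $(\varepsilon,0)$-KKT equilibrium.
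\end{itemize}
\end{theorem}
\begin{proof}
(a) By scaling we may assume that $\delta<1$. Take $R=\delta'=1$, $\rho=5$ and $\Phi(y,q)=\varphi_q(y-q)$. We apply Lemma \ref{le4.1} with $\varepsilon=w=0$ and $f=\Phi(\cdot,q)$. If $y\in\partial Q$, then $\xi\ne0$ by Lemma \ref{le4.2}(a), as in the preceding proof. If $y$ is an interior point, then $\nabla f(y)\ne0$. This follows from Lemma \ref{le4.2}(b) when $q_1\le0$, since then $\theta_q=0$, and from Lemma \ref{le4.2}(c) when $q_1>0$.

(b) By scaling we may assume that $\varepsilon<1$. Let
$$f_1(x,v)=-x+2\max\{-v^+,\min\{v^+,x-v\}\},\qquad f_2(x,v)=|v-x| .$$
The condition for player 2 forces $v=x$. If $v=x\le0$, then $f_1(\cdot,v)$ has derivative $-1$ at $x$, and the normal cone lies in $(-\infty,0]$. If $v=x>0$, then the derivative is $1$, and the normal cone lies in $[0,\infty)$. So the condition for player 1 fails.
\end{proof}

\begin{remark}
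By part (b), exact Clarke--Nash equilibria need not exist in Lipschitz games. Thus the closed graph assumption in \cite[Theorem 3.2]{KT} cannot be dropped when $\delta=0$. Likewise, the upper semicontinuity used in \cite[Proposition 2.1]{Xi} must be read as an additional hypothesis.
\end{remark}

\section{Applications to multiobjective games and to inexact data}\label{sec5}

We return to the games of \cite[Section 5]{ZLH}. Player $i$ has continuous interval-valued losses $F^i_1,\dots,F^i_m$ on $\widehat S$, with centers $F^{ic}_k$ and widths $F^{iw}_k$. His strategy set is
$$S^i=\{y\in\R^{n_i}:g^i_j(y)\le0,\ j\in J\},$$
where the $g^i_j$ are locally Lipschitz. We assume that $S^i$ is compact, satisfies BCQ and has $\chi(S^i)\ne0$. Fix any weights $\lambda^i\in\R^m_+$ with $\sum_k\lambda^i_k=1$. In particular, all weights may be positive.

\begin{theorem}\label{th5.1}
Suppose that $\sum_k\lambda^i_kF^{iw}_k\le w_i$ on $\widehat S$ and that each player satisfies (a) or (b) of Theorem \ref{th3.1}. Then there is $x\in\widehat S$ with the following property. For every $i$ and all locally Lipschitz functions $f_1,\dots,f_m$ with $f_k(\cdot)\in F^i_k(\cdot,x_{-i})$ on $S^i$, there are $y\in B_{S^i}(x_i,\delta_i)$ and $\mu_j\ge0$ such that
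$$0\in\sum_k\lambda^i_k\partial^0f_k(y)+\sum_j\mu_j\partial^0g^i_j(y)+\varepsilon_i\B,\qquad\mu_jg^i_j(y)=0\quad\forall j\in J .$$
\end{theorem}
\begin{proof}
By Lemma \ref{le2.1}(a), Theorem \ref{th3.1} applies to the losses $\sum_k\lambda^i_kF^i_k$. The function $\sum_k\lambda^i_kf_k$ is a selection for player $i$. Now use Lemma \ref{le2.1}(b) and the sum rule for generalized gradients.
\end{proof}

For the next two corollaries, let each $F^i_k(\cdot,x_{-i})$ be locally Lipschitz on $\R^{n_i}$. As in \cite{ZLH}, put $\partial^0F=\operatorname{co}(\partial^0F^c\cup\partial^0F^w)$.

\begin{corollary}\label{co5.1}
For all $\varepsilon,\delta>0$, whatever the widths, there are $x\in\widehat S$, points $y_i\in B_{S^i}(x_i,\delta)$ and numbers $\mu^i_j\ge0$ such that, for all $i$ and $j$,
$$0\in\sum_k\lambda^i_k\partial^0F^i_k(\cdot,x_{-i})(y_i)+\sum_j\mu^i_j\partial^0g^i_j(y_i)+\varepsilon\B,\qquad\mu^i_jg^i_j(y_i)=0 .$$
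That is, the system in \cite[Theorem 5.1]{ZLH} is solvable.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th5.1} to the real-valued losses $F^{ic}_k$, with $w_i=0$.
\end{proof}

Following \cite[Definition 5.2]{ZLH}, player $i$ is \emph{generalized convex} at $(y,x_{-i})$ if the following holds. For all $z\in S^i$, $\xi_k\in\partial^0F^i_k(\cdot,x_{-i})(y)$ and $\zeta_j\in\partial^0g^i_j(y)$, there is $v$ with $\|v\|\le\|z-y\|$ and
$$\langle\xi_k,v\rangle\le\overline F^i_k(z,x_{-i})-\overline F^i_k(y,x_{-i}),\qquad\langle\zeta_j,v\rangle\le g^i_j(z)-g^i_j(y)\qquad\forall k,j .$$
We write $Q\prec_{CW}Q'$ if both the center and the width of $Q$ are smaller than those of $Q'$.

\begin{corollary}\label{co5.2}
If every player is generalized convex at every profile, then the game has a weak Nash equilibrium $x$. That is, there are no $i$ and $z\in S^i$ with $F^i_k(z,x_{-i})\prec_{CW}F^i_k(x)$ for all $k$.
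\end{corollary}
\begin{proof}
Let $x^\nu$ and $y_i^\nu$ be given by Corollary \ref{co5.1} with $\varepsilon=\delta=1/\nu$. For $z\in S^i$, pair the inclusion with the vector $v$ from the definition. Since $\mu^i_j(g^i_j(z)-g^i_j(y_i^\nu))\le0$, we obtain
$$0\le\sum_k\lambda^i_k\bigl(\overline F^i_k(z,x^\nu_{-i})-\overline F^i_k(y_i^\nu,x^\nu_{-i})\bigr)+\frac1\nu\|z-y^\nu_i\| .$$
If $x$ is a cluster point of $\{x^\nu\}$, then $x_i$ minimizes $\sum_k\lambda^i_k\overline F^i_k(\cdot,x_{-i})$ on $S^i$. This proves the claim, because $Q\prec_{CW}Q'$ implies $\overline Q<\overline{Q'}$.
\end{proof}

Finally, we consider real-valued losses that can only be evaluated with errors.

\begin{theorem}\label{th5.2}
Let the sets $S^i$ be compact and convex, and let the unknown losses $f_i$ be $L$-Lipschitz on $(\widehat S,d)$. Let $Z\subset\widehat S$ be a finite $h$-net, on which numbers $\tilde f_i(z)$ with $|\tilde f_i(z)-f_i(z)|\le w$ are given. If
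$$2\varepsilon\delta>(n_i+1)(w+Lh)\qquad\forall i\in\Lambda,$$
then there is a profile, depending only on these data, that is an $(\varepsilon,\delta)$-equilibrium of the true game.

Conversely, under (a) or (b) of Theorem \ref{th4.1}, there are two cubes and a constant $L$ for which no deterministic rule achieves this for all $L$-Lipschitz games, even if it is given values with error at most $w$ at every profile.
\end{theorem}
\begin{proof}
Define
$$F^i(x)=\bigcap_{z\in Z}\bigl[\tilde f_i(z)-w-Ld(x,z),\ \tilde f_i(z)+w+Ld(x,z)\bigr].$$
This interval contains $f_i(x)$, depends continuously on $x$, and has width at most $w+Lh$. A robust equilibrium given by Theorem \ref{th3.1} has the required property.

For the converse, take the game of Theorem \ref{th4.1} and report the centers of its intervals. Let $(x,v)$ be the output of the rule, let $q=v/M$, and let $f$ be the function chosen for $q$ in that proof. Add $f-\Phi(\cdot,q)$, as a function of player 1's strategy, to his reported loss. The resulting game is within $w$ of the reported values, and its Lipschitz constant is bounded independently of $q$. By the proof of Lemma \ref{le4.1}, $(x,v)$ is not an $(\varepsilon,\delta)$-KKT equilibrium of this game. By Lemma \ref{le2.1}, it is not an $(\varepsilon,\delta)$-equilibrium either.
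\end{proof}

\begin{remark}
For Lipschitz games on compact convex sets in $\R^n$, the supremum of the errors that can always be tolerated is therefore exactly $2\varepsilon\delta/(n+1)$ in the $\ell_1$ norm. It has order $\varepsilon\delta/n$ in every $\ell_p$ norm. For a single decision maker, EVP shows that it is at least $\varepsilon\delta/2$ in every dimension.
\end{remark}

\section{Conclusions}\label{sec6}

We have shown that the first-order conclusion of EVP extends from minimization problems to games, without convexity or differentiability of the losses. With precise data, any two positive tolerances are attainable, and neither can be removed. With interval data, one profile serves all selections once $2\varepsilon\delta>(n+1)w$, and this constant cannot be improved over the class of all norms. The factor $n$ comes from the interaction of the players and is absent in minimization.

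Three questions remain open here: (i) the case $2\varepsilon\delta=(n+1)w>0$; (ii) the exact constants for the Euclidean norm and for nonconvex strategy sets, where our bounds agree only up to absolute factors; (iii) the computational complexity of finding these profiles, since Theorem \ref{th5.2} bounds only the number of function values.

\begin{thebibliography}{99}
\bibitem{Cl} F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.
\bibitem{CDM} J.-N. Corvellec, M. Degiovanni, M. Marzocchi, Deformation properties for continuous functionals and critical point theory, Topol. Methods Nonlinear Anal. 1 (1993) 151--171.
\bibitem{CP} Y. Cui, J.-S. Pang, Modern Nonconvex Nondifferentiable Optimization, SIAM, Philadelphia, 2021.
\bibitem{DM} M. Degiovanni, M. Marzocchi, A critical point theory for nonsmooth functionals, Ann. Mat. Pura Appl. 167 (1994) 73--100.
\bibitem{Do} A. Dold, Lectures on Algebraic Topology, Springer, Berlin, 1972.
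\bibitem{DDTA} J. Dutta, K. Deb, R. Tulshyan, R. Arora, Approximate KKT points and a proximity measure for termination, J. Global Optim. 56 (2013) 1463--1499.
\bibitem{Ek1} I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324--353.
\bibitem{Ek2} I. Ekeland, Topologie diff\'erentielle et th\'eorie des jeux, Topology 13 (1974) 375--388.
\bibitem{Go} A.A. Goldstein, Optimization of Lipschitz continuous functions, Math. Program. 13 (1977) 14--22.
\bibitem{Ha} A. Hatcher, Algebraic Topology, Cambridge University Press, Cambridge, 2002.
\bibitem{IT} H. Ishibuchi, H. Tanaka, Multiobjective programming in optimization of the interval objective function, European J. Oper. Res. 48 (1990) 219--225.
\bibitem{Kar} R. Karasev, Covering dimension using toric varieties, arXiv:1307.3437.
\bibitem{KKP} G. Kassay, J. Kolumb\'an, Zs. P\'ales, On Nash stationary points, Publ. Math. Debrecen 54 (1999) 267--279.
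\bibitem{Ka} G. Katriel, Mountain pass theorems and global homeomorphism theorems, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 11 (1994) 189--209.
\bibitem{KT} M. Koren, A. Taitler, Goldstein equilibrium for two-player Lipschitz games: Theory and certification, arXiv:2612.42792.
\bibitem{KS} G. Kornowski, O. Shamir, Oracle complexity in nonsmooth nonconvex optimization, J. Mach. Learn. Res. 23 (2022).
\bibitem{Kr} A. Krist\'aly, Nash-type equilibria on Riemannian manifolds: a variational approach, J. Math. Pures Appl. 101 (2014) 660--688.
\bibitem{LMBB} K. Lotidis, P. Mertikopoulos, N. Bambos, J. Blanchet, Robust equilibria in continuous games: From strategic to dynamic robustness, arXiv:2512.08138.
\bibitem{PS} J.-S. Pang, G. Scutari, Nonconvex games with side constraints, SIAM J. Optim. 21 (2011) 1491--1522.
\bibitem{Xi} Z. Xiao, Potentiality-based smoothed randomized stochastic gradient schemes for solving nonconvex nonsmooth games under uncertainty, arXiv:2602.19325.
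\bibitem{ZH} C.L. Zhang, N.J. Huang, On Ekeland's variational principle for interval-valued functions with applications, arXiv:2105.04744.
\bibitem{ZLH} C.L. Zhang, Y.C. Liu, N.J. Huang, Approximate solutions in multiobjective interval-valued optimization problems: Existence theorems and optimality conditions, arXiv:2502.12506.
\end{thebibliography}

\end{document}
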